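# On Long Cycles and the Hardness of Consensus in Synchronous Discrete Opinion Dynamics with Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the opinion dynamics of Auletta, Coppola and Ferraioli. Each agent of an undirected network averages her neighbours' opinions with a personalized recommendation of weight $b$, and rounds the result to a grid of step $\delta$. Synchronous updates are known to allow oscillations of period two. We ask whether anything worse can happen.

We show that it can. For every fixed rational $b\ge 14\delta$, there are unweighted networks of bounded degree with $n$ agents on which opinions cycle with period $2^{\Omega(n)}$. On this class of networks it is PSPACE-complete to decide whether a given initial profile leads to consensus. More generally, a nondecreasing recommendation rule guarantees period at most two on all weighted networks if and only if it is affine.

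Finally, we prove that the period is at most two if the weights are integers and $b<\delta/2$, if the grid is fine enough compared with the ratio of $b$ to the maximum weighted degree, or if recommendations are delayed by one step.

## 1 Introduction

People on a social platform are influenced both by their friends and by content that the platform selects to match their views. Auletta, Coppola and Ferraioli [1] model this situation for opinions on a finite scale. An agent is shown left, moderate or right content according to her current opinion. She then adopts the available opinion closest to a weighted average of this content and of her neighbours' opinions.

When agents update one at a time, the process always stabilizes. It does so in polynomial time on unweighted networks with fixed parameters of bounded precision [1, Theorems 5 and 7]. For synchronous updates, [1] analyzes two homogeneous blocks, runs experiments on general networks, and exhibits two agents who exchange their opinions forever [1, Proposition 1].

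It is natural to expect that this example is the worst case. Synchronous threshold dynamics with symmetric influences always ends in a cycle of length one or two [2, 3]. Here influences are symmetric as well, and a recommendation merely reinforces what its recipient already thinks. So we ask: *does the period-two property survive personalized recommendations?*

**Our Contribution.** It does not. With the rule of [1] and any $b\ge14\delta$, unweighted networks of maximum degree $O(b/\delta)$ can simulate the iteration of arbitrary Boolean circuits. From suitable initial profiles they have exponentially long cycles, or reach consensus only after exponentially many steps (Theorem 2). For rational $b$, deciding whether they reach consensus is PSPACE-complete (Theorem 3).

The same holds, for large enough $b$, for every nondecreasing rule that is not affine, with rational values in the case of Theorem 3. This gives a characterization of the nondecreasing rules with the period-two property (Corollary 1).

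The reason is that a recommendation can act as a one-way amplifier. Suppose that an agent oscillates, so that she is at the border between two kinds of content at odd times, and away from it at even times. A small change of her odd-time opinion changes what she is shown, and so has a large effect on her even-time opinion. A small change of her even-time opinion does not change what she is shown. This asymmetry lets undirected edges carry directed signals.

We also give conditions that restore period two (Theorem 1 and Proposition 1). In particular, the bound $14\delta$ is optimal for unweighted networks up to an absolute constant.

**Related Works.** The model of [1] is a discrete counterpart of the one of Candogan et al. [4], who prove convergence for symmetric influences when time and opinions are continuous.

The period-two property is due to Goles and Olivos [2] and to Poljak and Sůra [3], and the energy method that bounds the transient is from [5]. The property extends to binary agents whose thresholds depend on their own state [6]. This agrees with our characterization, since every rule on two opinions is affine. Amir et al. [7] study rounded DeGroot dynamics without recommendations. Their agents refer to their own opinion two steps earlier, as does the platform in our Proposition 1.

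The closest hardness results concern majority dynamics. Its long-run behaviour is PSPACE-complete to predict on directed networks (Chistikov et al. [8]), and on undirected networks under block-sequential schedules (Goles et al. [9]). Symmetric synchronous threshold networks can also perform polynomial-space computations, using exponentially large weights [10]. Our networks are undirected, unweighted and synchronous, and have bounded degree.

We borrow several devices from these works: dual-rail circuits [8, 9], clocks attached to gates and replication of vertices [9], an alarm that forces agreement [8], and weights that decrease along wires, which are standard in symmetric networks (see [10]). The new ingredient is the amplifier described above.

## 2 The Model

There are $n$ agents on an undirected graph $G=(V,E,w)$ with positive weights and no loops. Let $W$ be its weight matrix, $d_i=\sum_j w_{ij}$ and $\Delta=\max_i d_i$. The network is *unweighted* if all edges have weight $1$.

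Opinions belong to $\Theta=\{-1,-1+\delta,\dots,1\}$, where $N=1/\delta\ge2$ is an integer. A *rule* is a nondecreasing function $s\colon\Theta\to[-1,1]$. The *threshold rule* of [1] has $s(x)=-1$ for $x<-1/2$, $s(x)=1$ for $x>1/2$, and $s(x)=0$ otherwise.

Given the media weight $b>0$, all agents update simultaneously. Agent $i$ chooses $x\in\Theta$ minimizing
$$b\,(x-s(x_i^t))^2+\sum_j w_{ij}(x-x_j^t)^2 .$$
If there are two minimizers, we let her take the one closer to $x_i^t$. The stable profiles, that is, the Nash equilibria, are then exactly the fixed points. Section 4 does not depend on this convention, as long as all agents break ties in the same way.

In the proofs we multiply all opinions by $N$, so that they are integers in $[-N,N]$. Put $\sigma(k)=Ns(k/N)$ and $D_i=d_i+b$. Then $x_i^{t+1}$ is the integer nearest to the *target*
$$\frac{(W\mathbf x^t)_i+b\,\sigma(x_i^t)}{D_i}.\tag{1}$$
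Every trajectory eventually enters a cycle, whose length is its *period*.

## 3 Short Cycles

### 3.1 Preliminary Results

The next lemma is the known period-two theorem [2, 5], in the form that we need. Its proof is recalled in Appendix A.

**Lemma 1.** *Suppose that $x_i^{t+1}=\psi_i((A\mathbf x^t)_i)$ on $\{-N,\dots,N\}^n$, where $A$ is symmetric and each $\psi_i$ is nondecreasing. Then the period is at most two. If, for each $i$, distinct possible values of $(A\mathbf x)_i$ differ by at least $2\gamma$, then the cycle is entered within $O(Nn+N^2\gamma^{-1}\sum_{i,j}|A_{ij}|)$ steps.*

### 3.2 Conditions for Period Two

For a nonconstant rule, let $\kappa$ be the least distance between two distinct values of $s$. The threshold rule has $\kappa=1$.

**Theorem 1.** *Every trajectory has period at most two in each of the following cases:*

1. *$s$ is affine on $\Theta$;*
2. *the weights are integers and $b<\delta/2$;*
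3. *$s$ is nonconstant and $\delta<\kappa\left(\frac{b}{2\Delta+b}\right)^3$.*

*In the first two cases, if $\delta,s,b$ are fixed and $G$ is unweighted, the cycle is entered within $O(n+|E|)$ steps.*

*Proof.* By the tie-breaking convention, the new opinion of an agent is nondecreasing in the pair (target, current opinion), ordered lexicographically.

*Case 1.* Write $\sigma(k)=\alpha k+\sigma(0)$. The target is an increasing function of $(W\mathbf x)_i+b\alpha x_i$. Let $\gamma_0>0$ be a lower bound on the distance between distinct values of this quantity. Put
$$\varepsilon=\frac{\gamma_0}{2N+1},\qquad A=W+(b\alpha+\varepsilon)I.$$
The values of $(A\mathbf x)_i$ are ordered exactly as the pairs (target, current opinion), and distinct ones differ by at least $\varepsilon$. Hence Lemma 1 applies. For unweighted networks, $(W\mathbf x)_i+b\alpha x_i$ lies in a fixed finite union of translates of $\mathbb Z$, so $\gamma_0$ can be chosen independently of $G$.

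*Case 2.* Put $A=W+I/(2N+1)$. The values of $(A\mathbf x)_i$ are ordered as the integer pairs $((W\mathbf x)_i,x_i)$. Since $2bN<1$, a larger first entry gives a strictly larger target. If the first entries are equal, a larger $x_i$ gives a target at least as large. So Lemma 1 applies again.

*Case 3.* Consider a cycle $(\mathbf x^t)$. All sums over $t$ will run over one period. Let $D=\operatorname{diag}(D_i)$, $\boldsymbol\sigma^t=(\sigma(x_i^t))_i$, and
$$U=\sum_t\|\boldsymbol\sigma^{t+1}-\boldsymbol\sigma^t\|_1 .$$
It suffices to prove that $U=0$. Indeed, each agent then receives a constant recommendation along the cycle, and the argument of Case 1 applies with $\alpha=0$.

Since $\|D^{-1}W\|_\infty<1$, the unrounded recursion
$$D\mathbf z^{t+1}=W\mathbf z^t+b\boldsymbol\sigma^t\tag{2}$$
has a solution that repeats with the cycle. Let $\mathbf e^t=\mathbf x^t-\mathbf z^t$ and $\boldsymbol\eta^t=\mathbf z^{t+1}-\mathbf z^t$. By (1),
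$$D_i|e_i^{t+1}|\le d_i\|\mathbf e^t\|_\infty+D_i/2.$$
Choosing $i,t$ that maximize $|e_i^{t+1}|$ gives $\|\mathbf e^t\|_\infty\le(\Delta+b)/(2b)$ for all $t$.

Take the inner product of (2) with $\boldsymbol\eta^t$ and sum over $t$. After telescoping,
$$b\sum_t\boldsymbol\sigma^t\cdot\boldsymbol\eta^t=\frac12\sum_t\boldsymbol\eta^t\cdot(D+W)\boldsymbol\eta^t\ge\frac b2\sum_t\|\boldsymbol\eta^t\|_2^2 .$$
The inequality holds because $\boldsymbol\eta\cdot(D+W-bI)\boldsymbol\eta=\sum_{\{i,j\}\in E}w_{ij}(\eta_i+\eta_j)^2$.

On the other hand, $(x_i^{t+1})_t$ is a permutation of $(x_i^t)_t$ and $\sigma$ is nondecreasing. The rearrangement inequality thus gives $\sum_t\boldsymbol\sigma^t\cdot(\mathbf x^{t+1}-\mathbf x^t)\le0$. Summing by parts,
$$\sum_t\boldsymbol\sigma^t\cdot\boldsymbol\eta^t\le\sum_t(\boldsymbol\sigma^{t+1}-\boldsymbol\sigma^t)\cdot\mathbf e^{t+1}\le\frac{\Delta+b}{2b}\,U .$$
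Therefore $\sum_t\|\boldsymbol\eta^t\|_2^2\le(\Delta+b)U/b$.

Finally, (2) gives $b(\boldsymbol\sigma^{t+1}-\boldsymbol\sigma^t)=D\boldsymbol\eta^{t+1}-W\boldsymbol\eta^t$, where $\|D\|_2\le\Delta+b$ and $\|W\|_2\le\Delta$. Each nonzero entry of $\boldsymbol\sigma^{t+1}-\boldsymbol\sigma^t$ has absolute value at least $\kappa N$. Hence
$$b^2\kappa N\,U\le b^2\sum_t\|\boldsymbol\sigma^{t+1}-\boldsymbol\sigma^t\|_2^2\le(2\Delta+b)^2\sum_t\|\boldsymbol\eta^t\|_2^2\le\frac{(2\Delta+b)^3}{b}\,U .$$
The hypothesis on $\delta$ forces $U=0$. ∎

The platform can also exclude long cycles, whatever the parameters, by using slightly older information.

**Proposition 1.** *If $\sigma(x_i^t)$ is replaced by $\sigma(x_i^{t-1})$ in (1), with $\mathbf x^{-1}$ arbitrary, then every trajectory has period at most two.*

*Proof.* Choose $H$ with $H(k+1)-H(k)=(\sigma(k)+\sigma(k+1))/2$. Since $\sigma$ is nondecreasing, $H(y)-H(k)\ge\sigma(k)(y-k)$ for all opinions $y,k$. For a small enough fixed $\varepsilon>0$, the opinion $x_i^{t+1}$ is always the unique minimizer of
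$$f_i(y)=\tfrac12D_iy^2-\big((W\mathbf x^t)_i+b\sigma(x_i^{t-1})\big)y+\varepsilon(y-x_i^t)^2 .$$
Consider the symmetric function
$$\Phi(\mathbf p,\mathbf q)=\sum_i\Big(\tfrac12D_i(p_i^2+q_i^2)-bH(p_i)-bH(q_i)+\varepsilon(p_i-q_i)^2\Big)-\mathbf p\cdot W\mathbf q .$$
Then
$$\Phi(\mathbf x^{t+1},\mathbf x^t)-\Phi(\mathbf x^t,\mathbf x^{t-1})\le\sum_i\big(f_i(x_i^{t+1})-f_i(x_i^{t-1})\big).$$
This is negative unless $\mathbf x^{t+1}=\mathbf x^{t-1}$, and $\Phi$ takes finitely many values. ∎

## 4 Long Cycles

### 4.1 Preliminary Results

A *gate network* is a directed graph in which every node has in-degree one or two, out-degree at most two, a label AND or OR, and an initial bit $\xi_v(0)$. The bit $\xi_v(k+1)$ is obtained by applying the label of $v$ to the bits of its in-neighbours at time $k$.

An *alarm of size $J$* consists of distinct arcs $e_1,\dots,e_J,\bar e_1,\dots,\bar e_J$ with the following property. At each time $k$, the tails of all the $e_j$ hold a common bit $a(k)$, the tails of all the $\bar e_j$ hold $1-a(k)$, and $a(0)=0$. The alarm *sounds* when $a(k)=1$.

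The next two lemmas use standard ideas and are proved in Appendix A.

**Lemma 2.** *Given a circuit $F\colon\{0,1\}^r\to\{0,1\}^r$, a string $\zeta$ and an index $i^*$, one can build in polynomial time a gate network with an alarm of size $J$ and at most $6J$ nodes such that:*

1. *for some integer $\Lambda\ge1$ and each $i\le r$, some node holds $F^{\lceil k/\Lambda\rceil}(\zeta)_i$ at every time $k$;*
2. *the alarm sounds if and only if $F^j(\zeta)_{i^*}=1$ for some $j\ge0$, and it does not sound before the least such $j$.*

*If $F$ has $O(r)$ gates and bounded depth, fan-in and fan-out, then $J=O(r)$.*

It will be convenient to allow individual media weights at first.

**Lemma 3.** *Consider a connected network with integer weights at most $\bar w$, in which agent $i$ has media weight $m_i\beta$ for a positive integer $m_i$. Let $\ell$ be a common multiple of the $m_i$. There is a connected unweighted network with common media weight $\ell\beta$ that consists of between $1$ and $m_i\ell\bar w$ copies of each agent $i$, each of degree at most $\ell d_i$. If all copies start with the opinions of their originals, then they agree with them at all times.*

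### 4.2 Simulation of Gate Networks

The following lemma contains the main construction.

**Lemma 4.** *Let $s$ be a rule that is not affine. There is $b_0=b_0(s,\delta)$ such that the following holds for every fixed $b\ge b_0$. Each gate network with an alarm of size $J$ and at most $6J$ nodes can be turned into a connected unweighted network with $O(J)$ agents and bounded degree, together with an initial profile, with these properties.*

1. *If the alarm never sounds, no profile of the trajectory is stable or a consensus. Moreover, there are an opinion $x^*$ and an integer $\rho\ge4$ such that each node $v$ has an agent who holds $x^*$ exactly at the even times $t$ with $\xi_v(\lceil t/\rho\rceil)=1$.*
2. *If the alarm first sounds at time $k$, the trajectory reaches a stable consensus, but it reaches no consensus before time $k$.*

*For rational $b$ and rational-valued $s$, the construction takes polynomial time. For the threshold rule one can take $b_0=14\delta$, and the degrees are $O(b/\delta)$ with an absolute constant.*

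*Proof.* Since $\sigma$ is not affine, there is an integer $c$ for which the increments
$$g=\sigma(c)-\sigma(c-1),\qquad g'=\sigma(c+1)-\sigma(c)$$
differ. If necessary, negate all opinions and replace $\sigma(k)$ by $-\sigma(-k)$, so that $g>g'\ge0$. For the threshold rule take $c=-\lfloor N/2\rfloor$, which gives $g=N$ and $g'=0$.

We build a network with integer weights and media weights $b_i=m_i\beta$, and apply Lemma 3 at the end.

**Gates and wires.** Each node $v$ becomes a *gate agent*, also called $v$. Each arc $e=(u,v)$ becomes a path $u-p_e-q_e-v$ through two new *wire agents*. Its three edges have weights
$$\omega_v+4,\qquad\omega_v+2,\qquad\omega_v,\qquad\text{where }\omega_v=\lceil b_vg'\rceil+2 .$$
Gate and wire agents are the *circuit agents*. All agents other than gates will have $m_i=1$. We need every gate $u$ to satisfy
$$b_ug\ \ge\ 2+\sum_{\text{arcs }(u,v)}(\omega_v+4).\tag{3}$$

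If $g'=0$, take all $m_i=1$, $\ell=1$ and $\beta=b$. Then (3) holds as soon as $bg\ge14$. For the threshold rule this is the condition $b\ge14\delta$.

If $g'>0$, choose a positive integer $m$ with $mg>(m+1)g'$. Before building the agents, subdivide each arc by $m$ nodes, initialized with the bit of its tail. The original nodes now hold $\xi(\lceil k/(m+1)\rceil)$ at time $k$. The first arcs of the subdivided alarm arcs form the new alarm.

Give the original nodes $m_v=2m$, and give the new nodes along each arc the values $m,m+1,\dots,2m-1$. At every node,
$$m_ug-g'\sum_{\text{arcs }(u,v)}m_v$$
is positive, and this quantity takes finitely many values, which depend only on $s$ and $\delta$. Hence (3) holds for all large $\beta$. We take $\ell=(2m)!$ and $\beta=b/\ell$. From now on, $\xi$ refers to the subdivided network.

**Relative opinions.** Write $y_i=x_i-c$. By (1), $y_i^{t+1}$ is the integer nearest to $\pi_i/D_i$, where $D_i=d_i+b_i$ and
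$$\pi_i=\sum_jw_{ij}y_j^t+b_i\big(\sigma(c+y_i^t)-c\big).$$
The last term has absolute value at most $K=\lceil2N\max_ib_i\rceil$. We also have $b_ug\le K$. So (3) shows that $K\ge2$, and that the edges defined so far have total weight at most $3K$ at each agent.

In the estimates below we assume that all current relative opinions lie in $\{-1,0,1\}$. The trajectory that we construct has this property.

**Cells.** Divide the circuit agents into $J$ groups, each of size at most a constant $C$. For the threshold rule, $C=30$ suffices. Each group gets a *cell* of eight further agents. Four of them are *anchors*, intended to hold these relative opinions:

| | $Z_1$ | $Z_2$ | $Z_3$ | $Z_4$ |
|---|---|---|---|---|
| odd times | $1$ | $1$ | $0$ | $0$ |
| even times | $-1$ | $0$ | $-1$ | $0$ |

Each circuit agent will be joined to the anchors of her cell by edges of weight at most $56K$. Put $L=56CK$, $M=4L$ and $\tau=2K+2$. The *triggers* of the $j$-th cell are the wire agents $p_{\bar e_j}$ and $q_{e_j}$. The rest of the cell is as follows.

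- Each of $Z_1,Z_2,Z_3$ has its own *driver*, joined to it with weight $M$.
- Each driver is joined to both triggers with weight $\tau$, and to $Z_4$ with weight $M-6K-6-\lceil\beta\rceil>0$.
- The anchor $Z_4$ has a *partner*, joined only to it, with weight $15M$.

Suppose that an agent of the cell has an edge of weight $w$ to a neighbour $j$, and that her other edges have total weight at most $L'$, where $w>3(L'+K)$. Then $|\pi_i-wy_j|<w/3$ and $w\le D_i<4w/3$, so she copies $j$. Thus $Z_1,Z_2,Z_3$ copy their drivers. Likewise, $Z_4$ and its partner copy each other. We start these two at $0$, and they stay there.

A driver has $D_i=2M-2K-2+\beta-\lceil\beta\rceil$, and so
$$M-K-2<D_i/2<M-K .$$
Let $z$ be the current opinion of her anchor. She behaves as follows.

- **(D1)** If $z=0$, she moves to $0$, since $|\pi_i|\le2\tau+K<D_i/2$.
- **(D2)** If $z=\pm1$ and both triggers hold $0$, she moves to $z$, since $M-K\le z\pi_i\le M+K$.
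- **(D3)** If $z=\pm1$ and the triggers' opinions sum to $-z$, she moves to $0$, since $0\le z\pi_i\le M-K-2$.

**Setting thresholds.** Fix a circuit agent $i$. Let $\lambda_i$ be the total weight of her edges to agents other than anchors, so $\lambda_i\le3K+3\tau\le12K$. Let her *signal* $S_i$ be $\pi_i$ minus the contribution of the anchors, so $|S_i|\le13K$.

We claim that, for any $\theta,\theta'\in[-14K,14K]$, her weights $a_1,\dots,a_4$ to $Z_1,\dots,Z_4$ can be chosen so that the following holds whenever the anchors agree with the table.

- At an odd time she moves into $\{0,1\}$. She moves to $1$ if $S_i\ge\theta+1$, and to $0$ if $S_i\le\theta-1$.
- At an even time she moves into $\{-1,0\}$. She moves to $0$ if $S_i\ge\theta'+1$, and to $-1$ if $S_i\le\theta'-1$.

Let $R=(\lambda_i+b_i)/2\le7K$. Let $\alpha,\alpha'$ be integers nearest to $R-\theta$ and $-R-\theta'$, respectively. Define the weights by
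$$a_2-a_3=\alpha+\alpha',\quad\min(a_2,a_3)=0,\qquad a_1-a_4=\alpha-\alpha',\quad\min(a_1,a_4)=14K .$$
A zero weight means that there is no edge. Since $|\alpha|,|\alpha'|\le21K$, all four weights are at most $56K$. Also $D_i>28K$. At odd and even times, respectively,
$$\pi_i-\tfrac12D_i=S_i+\tfrac12(a_1+a_2-a_3-a_4)-R=S_i+\alpha-R,$$
$$\pi_i+\tfrac12D_i=S_i+\tfrac12(-a_1+a_2-a_3+a_4)+R=S_i+\alpha'+R .$$
The right-hand sides are within $1/2$ of $S_i-\theta$ and $S_i-\theta'$. In particular, their absolute values are smaller than $D_i$. This proves the claim.

Note also that if all anchors hold $0$, then $|\pi_i|\le13K<D_i/2$, and the agent moves to $0$.

**The computation.** Say that an agent *carries* the bit $X$ if her relative opinion is $X$ at an even time, or $X-1$ at an odd time. Put $X_v(t)=\xi_v(\lceil t/4\rceil)$ for $t\ge-3$. Call the profile at time $t$ *regular* if:

- each gate $v$ carries $X_v(t)$;
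- for each arc $e=(u,v)$, if $t$ is odd then $p_e$ carries $X_u(t-1)$ and $q_e$ holds $0$;
- for each arc $e=(u,v)$, if $t$ is even then $q_e$ carries $X_u(t-2)$ and $p_e$ holds $0$;
- the anchors agree with the table, the partners hold $0$, and each driver holds the entry of her anchor for time $t+1$.

We start from the regular profile at time $0$.

In a regular profile, a signal is the sum of a constant, which depends only on the agent and on the parity of $t$, and of the variable part in the next table. Here $[j]$ is the bit carried by $j$, and $e=(u,v)$ in the last two rows.

| Agent | Time | Variable part of the signal | Bit to carry next |
|---|---|---|---|
| gate $u$ | odd | $b_ug\,[u]+\sum_{e=(u,v)}(\omega_v+4)[p_e]$ | $[u]$ |
| gate $v$ | even | $\omega_v\sum_{e=(u,v)}[q_e]+b_vg'\,[v]$ | AND or OR of the $[q_e]$ |
| $p_e$ | even | $(\omega_v+4)[u]+(\omega_v+2)[q_e]$ | $[u]$ |
| $q_e$ | odd | $(\omega_v+2)[p_e]+\omega_v[v]$ | $[p_e]$ |

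In each row, every signal that calls for the bit $1$ exceeds every signal that calls for the bit $0$ by at least $2$. In the first row this is (3). In the second it follows from $\omega_v\ge b_vg'+2$, and in the last two it is immediate. We place the corresponding threshold in the middle of the gap.

The remaining thresholds are $\theta=14K$ for $p_e$ and $\theta'=-14K$ for $q_e$. They make these agents move to $0$, as regularity requires.

For odd $t$ we have $X_v(t+1)=X_v(t)$. For even $t$, the label of $v$ applied to the bits $X_u(t-2)$ gives $X_v(t+2)=X_v(t+1)$. Hence, if the profile at time $t$ is regular, all agents except possibly the drivers have their regular opinions at time $t+1$. By (D1) and (D2), so do the drivers, provided that all triggers hold $0$ at time $t$.

In a regular profile, $p_{\bar e_j}$ holds $0$ unless she carries the bit $0$ at an odd time. Similarly, $q_{e_j}$ holds $0$ unless she carries the bit $1$ at an even time. So, if the alarm never sounds, all profiles are regular. Then $Z_1$ oscillates forever and always differs from $Z_4$. This proves part 1, with $x^*=c+1$ and with $\rho=4$ or $\rho=4(m+1)$.

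**The alarm.** Suppose that the alarm first sounds at time $k$, and put $T=4k$. The triggers hold $0$ up to time $T-2$. Hence the profiles are regular up to time $T-1$, and at time $T$ only the drivers can deviate.

At the odd time $T-1$, the triggers of each cell sum to $-1$ and its anchors lie in $\{0,1\}$. By (D1) and (D3), all drivers hold $0$ at time $T$.

At the even time $T$, the triggers sum to $1$ and the anchors lie in $\{-1,0\}$. So all drivers hold $0$ at time $T+1$ too. At that time all anchors hold $0$, having copied their drivers, and all circuit agents lie in $\{-1,0\}$.

Consequently every agent holds $0$ at time $T+2$, and this consensus is stable. This proves part 2.

**Size.** Every circuit agent is joined to her cell, every cell is connected, and every cell is joined to its triggers. Thus each connected component contains a whole cell. We can make the network connected by joining the partners of consecutive cells with edges of weight $1$. The partners still copy their anchors, so the trajectory is unchanged.

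The network has $O(J)$ agents and weighted degrees $O(CK)$. Lemma 3 now gives the required unweighted network. For the threshold rule, $\ell=1$, $C=30$ and $K=\lceil2b/\delta\rceil$. ∎

### 4.3 Cycles and Consensus

We first show that the trivial bound $(2N+1)^n$ on the period, and on the time to consensus, is tight up to the constant in the exponent.

**Theorem 2.** *Fix $\delta$, a rule $s$ that is not affine, and $b\ge b_0(s,\delta)$, where $b_0=14\delta$ for the threshold rule. Each of the following occurs, for infinitely many $n$, on a connected unweighted network with $n$ agents and bounded degree:*

1. *some trajectory has period $2^{\Omega(n)}$;*
2. *some trajectory reaches a stable consensus, but only after $2^{\Omega(n)}$ steps.*

*Proof.* Consider the counter with bits $f_1,\dots,f_r,h_1,\dots,h_r$ and the simultaneous update
$$h_1\leftarrow h_1,\qquad f_i\leftarrow f_i\oplus h_i,\qquad h_{i+1}\leftarrow f_i\wedge h_i .$$
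Initially $h_1=1$ and all other bits are $0$. By induction on $i$, the bit $h_i$ equals $1$ exactly at the times $t_i+j2^{i-1}$, $j\ge0$, where $t_1=0$ and $t_{i+1}=t_i+2^{i-1}+1$. Thus $f_r$ first becomes $1$ at time $t_r+1\ge2^{r-1}$, and afterwards it switches every $2^{r-1}$ steps.

The circuit has $O(r)$ gates and bounded depth, fan-in and fan-out. So Lemmas 2 and 4 produce networks with $n=\Theta(r)$ agents.

For part 2, let $i^*$ be the index of $f_r$.

For part 1, add a bit that stays at $0$, and let $i^*$ be its index. The agent who represents $f_r$ holds $x^*$ infinitely often. She also avoids $x^*$ during infinitely many intervals of length $2^{r-1}$. So the period exceeds $2^{r-1}$. ∎

By Theorem 1, direct simulation predicts the outcome on unweighted networks in polynomial time when the parameters are fixed and either $s$ is affine or $b<\delta/2$. In the range of Theorem 2 the situation is different.

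**Theorem 3.** *Fix $\delta$, a rational-valued rule $s$ that is not affine, and a rational $b\ge b_0(s,\delta)$, where $b_0=14\delta$ for the threshold rule. Given an unweighted network and an initial profile, it is PSPACE-complete to decide whether the synchronous dynamics reaches a stable consensus. The same holds for deciding whether it reaches any stable profile. Both problems remain PSPACE-complete on connected networks whose degree is bounded by a constant depending only on $\delta,s,b$.*

*Proof.* Both questions can be decided by simulating $(2N+1)^n$ steps, which takes polynomial space.

Given a circuit $F$, a string $\zeta$ and an index $i^*$, it is PSPACE-complete to decide whether $F^j(\zeta)_{i^*}=1$ for some $j$ [9, Lemma 3]. Apply Lemmas 2 and 4 to such an instance. If the answer is positive, the dynamics reaches a stable consensus. Otherwise it never reaches a stable profile. ∎

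We can now answer the question of the introduction for every nondecreasing rule.

**Corollary 1.** *Fix $\delta$, a rule $s$ and any $b>0$. The period is at most two for all weighted networks and all initial profiles if and only if $s$ is affine on $\Theta$. Otherwise, periods $2^{\Omega(n)}$ occur on networks with equal edge weights and boundedly many neighbours per agent.*

*Proof.* The affine case is part of Theorem 1. Otherwise, take the networks of Theorem 2 for the media weight $b_0$. Multiplying this weight and all edge weights by $b/b_0$ leaves (1) unchanged. ∎

*Remark 1.* Consider the threshold rule on unweighted networks of maximum degree at most $\Delta$. Exponentially long cycles exist whenever $14\delta\le b\le c_0\delta\Delta$, where $c_0>0$ is an absolute constant. No cycle is longer than two when $b<\delta/2$ or $b>\delta^{1/3}(2\Delta+b)$. So long cycles require a platform of intermediate strength. We do not settle the two ranges in between.

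## 5 Conclusions

We showed that rounding and personalized recommendations together allow a symmetric network with synchronous updates to carry out arbitrary polynomial-space computations. Both features are needed, since affine rules and sufficiently fine grids give period at most two. Unless P = PSPACE, no polynomial-time criterion decides consensus on general networks in the parameter range of Theorem 3.

These are worst-case results, which rely on designed networks, designed initial opinions and exact synchrony. It would be interesting to know whether periods longer than two occur with non-negligible probability from random initial opinions. It also remains to close the gaps in Remark 1, and in particular to find the best exponent of $\delta$ in the third case of Theorem 1.

## A Missing Proofs from Sections 3.1 and 4.1

*Proof of Lemma 1.* Each $(A\mathbf x)_i$ takes finitely many values, so a suitable $\gamma>0$ exists. For $-N\le k<N$, choose $\theta_{ik}$ such that $x_i^{t+1}>k$ if and only if $(A\mathbf x^t)_i>\theta_{ik}$. We can take it at distance at least $\gamma$ from all possible values, and with $|\theta_{ik}|\le N\sum_j|A_{ij}|+\gamma$. Put $H_i(y)=\sum_{-N\le k<y}\theta_{ik}$ and
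$$\Phi_t=\sum_i\big(H_i(x_i^t)+H_i(x_i^{t-1})\big)-\mathbf x^t\cdot A\mathbf x^{t-1}.$$
Since $A$ is symmetric,
$$\Phi_{t+1}-\Phi_t=\sum_i\Big(H_i(x_i^{t+1})-H_i(x_i^{t-1})-(A\mathbf x^t)_i(x_i^{t+1}-x_i^{t-1})\Big).$$
Each unit step from $x_i^{t-1}$ towards $x_i^{t+1}$ contributes at most $-\gamma$. So $\Phi_t$ decreases by at least $\gamma$ per step until $\mathbf x^{t+1}=\mathbf x^{t-1}$, and from then on the trajectory repeats. Finally,
$$|\Phi_t|\le5N^2\sum_{i,j}|A_{ij}|+4Nn\gamma.\qquad∎$$

*Proof of Lemma 2.* Add a state bit that is initially $0$, receives the value of bit $i^*$ at each iteration, and is never read. Rewrite the circuit with AND, OR, NOT and copy gates, so that every fan-in and fan-out is at most two. Insert copy gates to make it layered, with the inputs in layer $0$ and distinct outputs in the last layer $\Lambda$. Under the additional hypotheses of the lemma, the size remains $O(r)$.

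Initialize layers $0,\dots,\Lambda-1$ with the values that they take on the initial string, and identify each output with the corresponding input. Under synchronous updates, layer $0$ receives a new iterate at times $1,\Lambda+1,2\Lambda+1,\dots$ and keeps it for $\Lambda$ steps. This gives part 1.

Let $J\ge2$ be the least power of two that is at least the current number of nodes. The node of the added bit has no outgoing arcs. Make it the root of a complete binary tree of copy nodes with $J$ leaves, all initialized to $0$. There are now at most $3J$ nodes.

Finally, replace each node by two nodes that hold its bit and the complement. AND and OR gates are simulated through De Morgan's laws, and a NOT gate by two copy nodes with exchanged inputs. Degrees do not increase, and a copy node is an OR node of in-degree one. The two versions of the arcs that enter the leaves form an alarm satisfying part 2. ∎

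*Proof of Lemma 3.* Replace agent $i$ by $n_i=m_i\ell\bar w$ copies, numbered from $0$. For each edge, fix an order $(i,j)$ of its endpoints and put $k=\ell w_{ij}/m_i\le n_j$. Join copy $r$ of $i$ to the copies $rk,\dots,rk+k-1$ of $j$, taken modulo $n_j$. Each copy of $j$ then has $n_ik/n_j=\ell w_{ij}/m_j$ neighbours among the copies of $i$.

Suppose that all copies agree with their originals. For a copy of $i$, both the numerator and the denominator of (1) are $\ell/m_i$ times those of $i$. So the agreement persists. Since the original network is connected, every component of the new one contains a copy of every agent, and we keep one component. ∎
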